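# Optimal Convergence Rates for Relational Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming with First Order Decision Diagrams (FODD) solves a Relational Markov Decision Process for all domain sizes at once. Wang and Khardon proved that Relational Modified Policy Iteration converges monotonically to the optimal value function, but their theorem places no bound on the diagrams needed to reach a given accuracy. This paper strengthens the theorem to give the optimal rate in terms of the representation. First we show that when every iterate is cut back to $K$ variables, the algorithm still converges monotonically, and its limit is the best lower approximation that $K$ variables can express. The error of this limit is $O(K^{-\alpha})$ on states of every size, where $\alpha$ is determined by the discount factor and a Rényi entropy of the action outcomes. Second, for any fixed domain we construct diagrams with error $\epsilon$ in time $\tilde O(\epsilon^{-\max(1,1/\alpha)})$. We prove that both exponents are optimal, that the original algorithm has a strictly worse rate in the worst case for every non-uniform outcome distribution, and that representations based on rules can require exponential size.

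## 1 Introduction

A Relational Markov Decision Process (RMDP) describes an infinite family of planning problems that share their predicates and action schemas. Symbolic dynamic programming solves the whole family by calculating with logical descriptions of value functions (Boutilier et al., 2001; Kersting et al., 2004; Wang et al., 2008). Wang and Khardon (2007) extended this approach from value iteration to policy iteration. Their main theorem states that the iterates of Relational Modified Policy Iteration (RMPI) increase to the optimal value function $V^*$. They left open how efficient the algorithm is, and how it behaves if the policy is held fixed during evaluation.

The number of iterations says little about the cost of these algorithms. Each backup can multiply the number of variables in a diagram, and the diagram can be exponentially large in the number of its variables. Later work therefore prunes diagrams using example states (Joshi et al., 2010) or approximates their values (Joshi & Khardon, 2011). Error bounds are known for a given set of basis functions (Sanner & Boutilier, 2005) and for a given distribution over instances (Guestrin et al., 2003). For general MDPs there are tight bounds on how modified policy iteration propagates a given error per step (Lesner & Scherrer, 2013). To our knowledge, no earlier result determines the accuracy that a diagram of a given size can attain on all instances.

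In this paper we determine this accuracy. We add to RMPI a step that limits each iterate to a budget of variables. After $n$ greedy steps with budget $K$, both the value error and the loss of the policy are $O(\gamma^n+K^{-\alpha})$, uniformly over all states, whether or not the policy is held fixed during evaluation. The theorem of Wang and Khardon is the case of an infinite budget. We also construct diagrams of size polynomial in $1/\epsilon$, and we give matching lower bounds. As an illustration, take $\gamma=0.9$ and actions that succeed with probability $0.99$. In the worst case RMPI and value iteration need about $\epsilon^{-6.58}$ variables to reach error $\epsilon$, however their diagrams are reduced. We need about $\epsilon^{-1.39}$ variables and nodes, and no FODD can do better.

Sections 2 and 3 review MDPs and FODDs. Section 4 presents the algorithm and Section 5 proves its rate of convergence. Section 6 constructs the small diagrams and Section 7 proves the lower bounds. We close with the limitations of the results.

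## 2 Markov Decision Processes

We use standard facts about discounted MDPs (Puterman, 1994). Each state $s$ has finitely many actions. An action $a$ has outcomes $j=1,\dots,B$, and outcome $j$ leads to the state $a_j(s)$ with probability $p_j(s,a)$. Like Wang and Khardon we take the reward $R$ to be non-negative, and we scale it so that $R\le 1$. Let $0<\gamma<1$, put $H=1/(1-\gamma)$, and define

$$Q_V(s,a)=R(s)+\gamma\sum_j p_j(s,a)V(a_j(s)).$$

Then $V^*(s)=\max_a Q^*(s,a)$, where $Q^*=Q_{V^*}$, and $0\le V^*\le H$. The norm $\|\cdot\|$ is the supremum over all states. If $V$ is bounded and a policy, possibly history dependent, uses only actions with $Q_V(s,a)\ge V(s)-\delta$, then iterating this inequality gives

$$\text{value of the policy}\ \ge\ V-H\delta. \tag{1}$$

A *plan* from $s$ assigns an action to each word $w\in\{1,\dots,B\}^*$ of outcomes. It determines states $s_w$ and *weights* $\mu(w)$. For the empty word, $s_\emptyset=s$ and $\mu(\emptyset)=1$. If $a$ is the action at $w$, then

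$$s_{wj}=a_j(s_w),\qquad \mu(wj)=\gamma\,p_j(s_w,a)\,\mu(w).$$

The value of the plan is $\sum_w\mu(w)R(s_w)$, and $Q^*(s,a)$ is the largest value of a plan that starts with $a$.

The *frontier* $\partial W$ of a finite prefix-closed set $W$ consists of the words outside $W$ whose proper prefixes are all in $W$. A word $w$ and its extensions have total weight $H\mu(w)$, so

$$\sum_{w\notin W}\mu(w)=H\sum_{w\in\partial W}\mu(w). \tag{2}$$

## 3 First Order Decision Diagrams and Substates

We use the model of Wang and Khardon (2007). There are finitely many predicates, constants and action schemas. A state is an interpretation with a finite non-empty set of objects. A ground action instantiates a schema with objects of the state.

A FODD is a decision diagram whose internal nodes test atoms, including equalities, and whose leaves carry numbers. A valuation $\zeta$ of its variables in a state $s$ leads to one leaf, with value $\mathrm{MAP}_F(s,\zeta)$. The diagram represents the function $F(s)=\max_\zeta \mathrm{MAP}_F(s,\zeta)$.

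The reward is a FODD with at most $\rho\ge1$ variables. The truth value of an atom $P(\vec y)$ after outcome $j$ of $A(\vec x)$ is given by a truth value diagram (TVD), whose only variables are $\vec x$ and $\vec y$. Outcome probabilities are given by diagrams whose only variables are $\vec x$. In particular, only finitely many probability vectors occur. Actions do not change the set of objects or the meaning of the constants.

A *substate* $u\subseteq s$ is the restriction of $s$ to a non-empty set of objects that includes those named by constants. We call a function $V$ *monotone* if $u\subseteq s$ implies $V(u)\le V(s)$. Every FODD is monotone, since a valuation in $u$ is also a valuation in $s$.

**Lemma 1** *Let $u\subseteq s$ and let $a$ be a ground action of $u$.*

*(a) $p_j(u,a)=p_j(s,a)$ and $a_j(u)\subseteq a_j(s)$.*

*(b) If $V$ is monotone then $Q_V(u,a)\le Q_V(s,a)$.*

*(c) $V^*$ is monotone.*

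*Proof:* The probability diagrams, and the TVDs for atoms over objects of $u$, test only atoms over objects of $u$. This gives (a), and (b) follows since $R$ is monotone. By (b), value iteration from $R$ produces monotone functions, and $V^*$ is their limit. ∎

For $1\le K\le\infty$, call a state *$K$-small* if at most $K$ of its objects are not named by constants. Define

$$(\Pi_Kf)(s)=\max\{f(u): u\subseteq s,\ u\text{ is }K\text{-small}\},$$

and put $V_K^*=\Pi_KV^*$ and $E_K=\|V^*-V_K^*\|$. For $K=\infty$ we have $V^*_K=V^*$.

**Lemma 2** *Let $K$ be finite.*

*(a) A FODD $F$ with at most $K$ variables satisfies $F=\Pi_KF$.*

*(b) If $f$ is invariant under isomorphism, then $\Pi_Kf$ is represented by a FODD with $K$ variables.*

*(c) $V_K^*$ is the pointwise largest $K$-variable FODD below $V^*$, and every $K$-variable FODD $F$ has $\|F-V^*\|\ge E_K/2$.*

*Proof:* A valuation of $K$ variables, together with the constants, spans a $K$-small substate, and every $K$-small substate is spanned in this way. Applying this to a maximizing valuation gives (a).

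For (b), take the complete decision tree on all atoms over $x_1,\dots,x_K$ and the constants. A satisfiable path determines the spanned substate $u$ up to isomorphism, and we label its leaf with $f(u)$. The other leaves are never reached.

For (c), $F\le V^*$ implies $F=\Pi_KF\le V_K^*$. If $\|F-V^*\|=\delta$, then $V^*\le\Pi_KF+\delta\le V_K^*+2\delta$. ∎

## 4 Policy Iteration with a Budget of Variables

### 4.1 Policies and Backups

In a *policy diagram* $\pi$, each leaf carries both a value and an action whose arguments are variables or constants. Let $\pi(s)$ be the set of ground actions obtained from maximizing valuations in $s$. Let $\mathrm{reach}_\pi(s)\supseteq\pi(s)$ be the set obtained from all valuations. The value of a policy can depend on which member of $\pi(s)$ is executed (Wang & Khardon, 2007, Observation 1). Our guarantees hold for every such choice.

Given a FODD $y$ and a schema $A(\vec x)$, regression produces a diagram whose maximum over the variables other than $\vec x$ is $Q_y(s,A(\vec x))$ (Wang et al., 2008). RMPI uses these diagrams in two procedures. *Rel-greedy*$(y)$ takes their maximum and records a maximizing schema at each leaf. *Rel-regress-policy*$(y,\pi)$ replaces each leaf of $\pi$ by the diagram for the action at that leaf, using fresh variables except for the action's arguments.

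In both cases the output $(z,\sigma)$ satisfies

$$z(s)=\max_{a\in D(s)}Q_y(s,a),\qquad Q_y(s,a)=z(s)\ \text{ for all }a\in\sigma(s). \tag{3}$$

Here $D(s)$ is the set of all ground actions for *Rel-greedy*, and it is $\mathrm{reach}_\pi(s)$ for *Rel-regress-policy*. To see this, note that each valuation yields an action $a\in D(s)$ and a value of at most $Q_y(s,a)$. Conversely, for each $a\in D(s)$, some valuation yields a value of at least $Q_y(s,a)$. Any reductions that preserve (3) may be applied to the output.

### 4.2 Budgeted Relational Modified Policy Iteration

Our one addition to RMPI is the following step. It is related to the model-checking reductions of Joshi et al. (2010), with the $K$-small states playing the role of the examples.

**Procedure 1** *Restrict*$(z,\sigma,K)$

1. If $K=\infty$, return $(z,\sigma)$.
2. Otherwise build the tree of Lemma 2(b). At the leaf that describes a state $u$, put the value $z(u)$ and one action from $\sigma(u)$, writing its arguments as terms that denote them in $u$.
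3. Return the tree as a value function and as a policy.

The returned value function is $\Pi_Kz$.

**Procedure 2** *Budgeted RMPI*

Input: budgets $\rho\le K_1\le K_2\le\dots\le\infty$.

Set $y^0=R$. For $k=1,2,\dots$:

1. Calculate $(z^k,\sigma^k)$ by one of the following steps, using a greedy step when $k=1$.
   - (a) (Greedy) *Rel-greedy*$(y^{k-1})$.
   - (b) (Evaluation) *Rel-regress-policy*$(y^{k-1},\pi^{k-1})$.
   - (c) (Repetition, allowed if step $k-1$ was not greedy) *Rel-regress-policy*$(y^{k-1},\pi)$, with the same diagram $\pi$ that was regressed in step $k-1$.
2. Set $(y^k,\pi^k)=$ *Restrict*$(z^k,\sigma^k,K_k)$.

RMPI is the case in which all budgets are infinite and each greedy step is followed by finitely many evaluation steps. Following a greedy step by one evaluation step and then by repetitions holds the policy fixed. Using only greedy steps gives value iteration.

## 5 Correctness and Convergence

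We first show that restriction is compatible with the monotone convergence argument of Puterman (1994) and Wang and Khardon (2007). We then bound the error that restriction introduces.

**Lemma 3** *For all $k\ge1$, all $s$ and all $a\in\pi^k(s)$, we have $Q_{y^{k-1}}(s,a)\ge y^k(s)$.*

*Proof:* If $K_k=\infty$ this follows from (3). Otherwise the maximizing valuation that yields $a$ spans a substate $u$ with $z^k(u)=y^k(s)$ and $a\in\sigma^k(u)$. By Lemma 1(b) and (3),

$$Q_{y^{k-1}}(s,a)\ge Q_{y^{k-1}}(u,a)=z^k(u).$$ ∎

**Lemma 4** *For all $k\ge1$, $y^{k-1}\le y^k\le V^*$.*

*Proof:* We have $y^0\le V^*$. If $y^{k-1}\le V^*$, then $z^k\le V^*$ by (3), and $y^k\le V^*$ by Lemma 1(c).

We prove the first inequality by induction. Since $z^1\ge R$, we have $y^1\ge\Pi_{K_1}R=R$. Let $k\ge2$. In a greedy or evaluation step, $D(s)$ contains an action $a\in\pi^{k-1}(s)$. The induction hypothesis and Lemma 3 give

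$$z^k(s)\ge Q_{y^{k-1}}(s,a)\ge Q_{y^{k-2}}(s,a)\ge y^{k-1}(s).$$

Since budgets do not decrease, $y^k\ge\Pi_{K_k}y^{k-1}=y^{k-1}$.

In a repetition step, $D(s)$ is the same as in step $k-1$. Hence $y^{k-1}\ge y^{k-2}$ implies $z^k\ge z^{k-1}$, and $y^k=\Pi_{K_k}z^k\ge\Pi_{K_{k-1}}z^{k-1}=y^{k-1}$. ∎

**Lemma 5** *If $n$ of the first $k$ steps are greedy steps with budget at least $K$, then $y^k\ge V_K^*-H\gamma^n$.*

*Proof:* Let $\Delta_i$ be the supremum of $V^*-y^i$ over $K$-small states. Then $\Delta_0\le H$, and $\Delta_i$ does not increase, by Lemma 4. Suppose step $i$ is greedy and $K_i\ge K$. The successors of a $K$-small state $u$ are $K$-small, so

$$y^i(u)\ge z^i(u)=\max_aQ_{y^{i-1}}(u,a)\ge V^*(u)-\gamma\Delta_{i-1}.$$

Thus $\Delta_k\le H\gamma^n$. For any $s$ and any $K$-small $u\subseteq s$, it follows that $y^k(s)\ge y^k(u)\ge V^*(u)-H\gamma^n$. ∎

Notice that the errors of successive restrictions do not accumulate. It remains to bound $E_K$.

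Let $\theta\in(0,1)$ be the least number such that

$$\sum_j(\gamma p_j)^\theta\le1\quad\text{for every probability vector $p$ of the domain}, \tag{4}$$

and put

$$\alpha=\frac{1-\theta}{\theta}.$$

The sum in (4) decreases with $\theta$ and equals $\gamma$ at $\theta=1$. It exceeds $1$ near $\theta=0$ if $p$ has two positive entries. So $\theta$ exists unless the domain is deterministic, and in that case any $\theta\in(0,1)$ may be used.

If $p$ attains equality in (4), then $\alpha=\ln(1/\gamma)/h_\theta(p)$, where $h_\theta(p)=(1-\theta)^{-1}\ln\sum_jp_j^\theta$ is the Rényi entropy. Therefore

$$\alpha\ \ge\ \alpha_0:=\frac{\ln(1/\gamma)}{\ln B},$$

with equality only if $p$ is uniform on the $B$ outcomes.

We next truncate a plan by weight. Trees of this kind appear in source coding (Tunstall, 1967), and Buşoniu and Munos (2012) use discounted probability to choose which nodes of a planning tree to expand.

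**Lemma 6** *For any plan and any $\tau>0$, the set $W_\tau=\{w:\mu(w)\ge\tau\}$ is prefix-closed, its words have length at most $\log_\gamma\tau$, and*

$$|W_\tau|\le\frac{\tau^{-\theta}}{1-\gamma^\theta},\qquad \sum_{w\notin W_\tau}\mu(w)\le H\tau^{1-\theta}.$$

*Proof:* The first two claims follow from $\mu(wj)\le\gamma\mu(w)$. Call a set of words an antichain if no member is a proper prefix of another. By (4), $\sum_j\mu(wj)^\theta\le\mu(w)^\theta$. Induction on the maximum length then shows that $\sum\mu(w)^\theta\le1$ over any finite antichain.

For each $i\ge0$, the words with $\tau\gamma^{-i}\le\mu(w)<\tau\gamma^{-i-1}$ form an antichain. There are therefore at most $\tau^{-\theta}\gamma^{i\theta}$ of them, and summing over $i$ bounds $|W_\tau|$.

The frontier is also an antichain, and its words have weight below $\tau$. Hence

$$\sum_{w\in\partial W_\tau}\mu(w)\le\tau^{1-\theta}\sum_{w\in\partial W_\tau}\mu(w)^\theta\le\tau^{1-\theta}.$$

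Now apply (2). ∎

Let $d$ be $\rho$ plus the largest number of parameters of an action schema, and put $C=H\,\big(d/(1-\gamma^\theta)\big)^\alpha$.

**Lemma 7** $E_K\le CK^{-\alpha}$.

*Proof:* Let $K$ be finite, and fix a state $s$ and an optimal plan from $s$. Choose $\tau$ so that $\tau^\theta=d/((1-\gamma^\theta)K)$. Then $d|W_\tau|\le K$.

For each $w\in W_\tau$, collect the arguments of the action at $w$ and the objects of one valuation that attains $R(s_w)$. Let $u\subseteq s$ be a $K$-small substate containing all the collected objects.

Consider a plan from $u$ that uses the same actions on $W_\tau$ and arbitrary actions elsewhere. By Lemma 1(a) and induction on length, each $w\in W_\tau$ has the same weight in both plans, and $u_w\subseteq s_w$. The valuation attaining $R(s_w)$ lies in $u_w$, so $R(u_w)=R(s_w)$. Since $0\le R\le1$, Lemma 6 gives

$$V^*(u)\ge\sum_{w\in W_\tau}\mu(w)R(s_w)\ge V^*(s)-H\tau^{1-\theta}=V^*(s)-CK^{-\alpha}.$$ ∎

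We can now state the main result.

**Theorem 1** *For any schedule of steps in Budgeted RMPI, the sequence $\{y^k\}$ is non-decreasing, and the following hold.*

*(a) If $n$ of the first $k$ steps are greedy steps with budget at least $K$, then on all states of all sizes*

$$0\ \le\ V^*-y^k\ \le\ H\gamma^n+E_K\ \le\ H\gamma^n+CK^{-\alpha}.$$

*(b) Every policy that always executes an action from $\pi^k(s)$ has value at least $y^k$, so its loss obeys the same bound.*

*(c) Suppose there are infinitely many greedy steps. If $K_k\to\infty$, then $y^k$ converges uniformly to $V^*$. If all budgets equal a finite $K$, then $y^k$ converges uniformly to $V_K^*$, whose error is at most twice that of any FODD with $K$ variables.*

*Proof:* Monotonicity and (a) follow from Lemmas 4, 5 and 7. For $a\in\pi^k(s)$, Lemmas 3 and 4 give $Q_{y^k}(s,a)\ge y^k(s)$, so (b) follows from (1). The first claim in (c) follows from (a). With constant budget $K$, Lemmas 2(c) and 4 give $y^k\le V_K^*$. Lemma 5 then gives convergence, and Lemma 2(c) gives the factor of two. ∎

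Error $\epsilon$ therefore requires only $O(\log(1/\epsilon))$ greedy steps and $O(\epsilon^{-1/\alpha})$ variables.

## 6 Convergence with Small Diagrams

Theorem 1 controls the number of variables, but the tree built by *Restrict* is exponentially large. We now construct a monotone sequence of small diagrams directly from Lemma 6. In this section the domain and $\gamma$ are fixed and all their numbers are rational. The notation $\tilde O$ hides logarithmic factors.

FODD operations require labels to appear in a fixed order along every path. Our diagrams are *ordered* in this sense. Atoms are sorted by predicate, with equality last, and then lexicographically by their arguments.

A *relational circuit* is a Boolean circuit of bounded fan-in whose inputs are atoms and free bits. Its output encodes in binary an element of a finite set $\Lambda$ of leaf labels, each consisting of a non-negative value and a parameterized action. In a given state, a valuation and a setting of the free bits thus produce a *result*, that is, a value and a ground action.

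The next lemma uses the gate encoding of Tseitin (1968). Auxiliary variables and equality tests are used in a similar way to respect the ordering in the hardness proofs of Hescott and Khardon (2015).

**Lemma 8** *From a relational circuit with $G$ gates, counting inputs, one can build in nearly linear time an ordered policy diagram with $O(G+|\Lambda|)$ nodes and a failure leaf of value $0$, such that:*

*(a) every valuation that avoids the failure leaf produces a result of the circuit;*

*(b) in a state with at least two objects, every result of the circuit is produced by some valuation.*

*Proof:* The diagram has three parts.

The first part contains all tests other than equalities. Each nullary predicate is tested once. For a predicate $P$ of positive arity with input atoms $P(\vec t_1),P(\vec t_2),\dots$, take fresh tuples of variables $\vec x_i,\vec x_i'$ and test

$$P(\vec x_1),\ P(\vec x_1'),\ P(\vec x_2),\ P(\vec x_2'),\ \dots$$

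Call the first two answers $b_P$ and $b_P'$. Fail unless every $P(\vec x_i)$ has truth value $b_P$ and every $P(\vec x_i')$ has truth value $b_P'$. The diagram remembers these two bits for each predicate, and the answers for the nullary predicates. This multiplies its size by a constant. The tests are ordered if the fresh variables are ordered as they are introduced.

The second part checks the computation. For each gate $g$ take fresh variables $v_g,v_g'$, and let the truth value of $v_g=v_g'$ be the bit of $g$. A chain of checks, each of constant size, fails unless:

- the bit of each internal gate is the correct function of the bits feeding it;
- the bit of each nullary or equality input is the truth value of that atom;
- for each input $P(\vec t_i)$, either $\vec t_i=\vec x_i$ and its bit is $b_P$, or $\vec t_i=\vec x_i'$ and its bit is $b_P'$.

The third part is a tree of size $O(|\Lambda|)$ that reads the output bits and leads to the corresponding leaf.

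If all checks succeed, every atom has been given its true value and every gate has been evaluated correctly. This proves (a).

For (b), two objects suffice to realize any pattern of bits. If $P$ has the same truth value on all tuples, put $\vec x_i=\vec x_i'=\vec t_i$. Otherwise let every $\vec x_i$ be a true tuple and every $\vec x_i'$ a false tuple, choosing the appropriate one of the two equal to $\vec t_i$. All checks then succeed on the intended computation.

It remains to order the equality tests. Number the nodes of the last two parts topologically, and bypass tests between identical terms. If node $\nu$ tests $t=t'$, where $t$ precedes $t'$, take a fresh variable $f_\nu$. Replace the node by the test $f_\nu=t$, which fails if false, followed by the test $f_\nu=t'$, which inherits the node's outgoing edges. Order the $f_\nu$ by their numbers. Labels now increase along every path. A valuation that does not fail follows its original path, and setting each $f_\nu$ equal to its $t$ causes no new failure. ∎

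A direct encoding of $W_\tau$ is awkward, because its shape depends on the state and the plan. We use instead a sorted list in which only neighbors have to be compared.

Fix integers $N,L\ge1$. A *record* consists of a word $w$ of length at most $L$, ground actions $a^0,\dots,a^L$, and a valuation $\zeta$ for the reward diagram. Executing $a^0,\dots,a^{|w|-1}$ from $s$ with the outcomes $w$ determines a state $s_w$ and a weight $\mu(w)$. The *score* of the record is $\mu(w)\mathrm{MAP}_R(s_w,\zeta)$.

A non-empty list of at most $N$ records is *consistent* if two conditions hold:

- Its words strictly increase in lexicographic order, where a prefix precedes its extensions.
- Two consecutive records whose words have a longest common prefix of length $h$ agree on $a^0,\dots,a^h$.

Let $U_{N,L}(s)$ be the largest total score of a consistent list. This is non-decreasing in $N$ and $L$.

**Lemma 9** *(a) A consistent list whose first record starts with the action $a$ has total score at most $Q^*(s,a)$.*

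*(b) If $\tau\le1$, $N\ge\tau^{-\theta}/(1-\gamma^\theta)$ and $L\ge\log_\gamma\tau$, then $U_{N,L}\ge V^*-H\tau^{1-\theta}$.*

*Proof:* For any word $v$, the records whose words have prefix $v$ are consecutive, so they all agree on $a^{|v|}$. Assign this action to $v$, or an arbitrary action if there is no such record. This defines one plan that starts with $a$ and is followed by every record. The words are distinct and $R\ge0$, so the total score is at most the value of this plan. This proves (a).

For (b), list in order the words of $W_\tau$ for an optimal plan. Give the record for $w$ the actions of the plan at all prefixes of $w$, including $w$ itself, pad it with arbitrary actions, and add a valuation attaining $R(s_w)$. The list is consistent, and Lemma 6 gives the bound. ∎

**Theorem 2** *There is an algorithm that produces ordered policy diagrams with values $F_1\le F_2\le\dots\le V^*$ such that, for $\epsilon=2^{-i}$, we have $\|V^*-F_i\|\le\epsilon$, and the $i$-th diagram has size and construction time*

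$$\tilde O\big(\epsilon^{-\max(1,\,1/\alpha)}\big).$$

*Every policy that executes actions selected by this diagram has loss at most $H\epsilon$.*

*Proof:* Choose $\tau$ with $H\tau^{1-\theta}=\epsilon/2$, and take the least $N$ and $L$ allowed by Lemma 9(b). Then $N=O(\epsilon^{-1/\alpha})$ and $L=O(\log(1/\epsilon))$.

We describe a relational circuit that scores a list. Free bits give the length of the list, the words and the action schemas. Each record has its own $O(L)$ variables for the action arguments and for $\zeta$. The number of atoms over these variables and the constants is polynomial in $L$. Since TVDs introduce no variables, the truth values of these atoms after an outcome are determined by their truth values before it, each through a circuit of constant size. The probabilities and the reward leaf are read from the same truth values.

Let $q$ be a common denominator of the reward values and the numbers $\gamma p_j$. Every score is a multiple of $q^{-L-1}$ in $[0,1]$, so the total can be calculated exactly with $O(L+\log N)$ bits. Consistency is checked by comparing the bits and variables of neighboring records. The circuit thus has $\tilde O(N)$ gates.

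The circuit outputs the action $a^0$ of the first record, together with the total score rounded down to a multiple of $\epsilon/2$, or $0$ if the list is inconsistent. Consistent lists score at most $H$, so $O(1/\epsilon)$ labels suffice. Apply Lemma 8. On states with at least two objects, the resulting diagram represents $U_{N,L}$ rounded down, which is at least $V^*-\epsilon$. These values are non-decreasing in $i$, because $N$ and $L$ grow and the grids are nested.

To cover states with one object, take the maximum with the tree of Lemma 2(b) for $V^*_1$, labeling each leaf with an optimal action for the state it describes. This tree is obtained by solving finitely many finite MDPs. It has constant size, so the product construction for the maximum increases size by a constant factor. Call the outcome $F_i$. It equals $V^*$ on states with one object.

By Lemmas 8(a), 9(a) and 1, any valuation that yields a value $v$ and an action $a$ satisfies $v\le Q^*(s,a)$. Hence $F_i\le V^*$, and selected actions satisfy $Q^*(s,a)\ge V^*(s)-\epsilon$. The bound on the loss follows from (1). ∎

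## 7 Lower Bounds

Fix any $\gamma\in(0,1)$ and any probability vector $p$ with $B\ge2$ positive entries. One simple domain shows that the exponents above cannot be improved for this $\gamma$ and $p$.

The *tree domain* has no constants. Its predicates are a token $at(x)$, edges $e_1(x,y),\dots,e_B(x,y)$, and colors $c_1(x),\dots,c_{m+1}(x)$, where $m=\lceil1/\gamma\rceil$. There is one action schema, $go(x)$. Its outcome $j$ has probability $p_j$ and sets $at(y)$ to $at(x)\wedge e_j(x,y)$, leaving the other predicates unchanged. The reward is the largest value of $\min(i/m,1)$ such that $\exists x,\ at(x)\wedge c_i(x)$, and it is $0$ if there is no such $i$. In this domain the weights $\mu(w)$ do not depend on the plan, and (4) holds with equality.

Let $t_L$ be the state whose objects are the words of length at most $L$, with edges $e_j(w,wj)$, a single token at the empty word, and color $c_m$ on every object. Then $V^*(t_L)=H(1-\gamma^{L+1})$.

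For any state $u$, let $W(u)$ be the set of words that label an edge path from a token to a colored object. A plan from $u$ can receive reward only at these words, so

$$V^*(u)\le\sum_{w\in W(u)}\mu(w). \tag{5}$$

If $u\subseteq t_L$, every word in $W(u)$ is an object of $u$.

**Lemma 10** *Any set of at most $K$ words has total weight at most $H\big(1-(BK)^{-\alpha}\big)$.*

*Proof:* It suffices to consider a set $W$ of $K$ heaviest words. This set is prefix-closed, because extending a word strictly decreases its weight. Its frontier has $r=(B-1)K+1\le BK$ words. Equality in (4) gives $\sum_{\partial W}\mu(w)^\theta=1$. By convexity of $x^{1/\theta}$,

$$\sum_{w\in\partial W}\mu(w)\ge r^{1-1/\theta}\ge(BK)^{-\alpha}.$$

All words together have weight $H$, so (2) completes the proof. ∎

We also compare diagrams with rule-based representations such as that of Kersting et al. (2004). A *rule* is an existentially quantified conjunction of literals, with a value attached. A set of rules assigns to a state the largest value of a satisfied rule, or $0$ if none is satisfied.

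**Theorem 3** *The following hold in the tree domain.*

*(a) Every FODD $F$ with at most $K$ variables has $\|F-V^*\|\ge\frac H2(BK)^{-\alpha}$. For every policy diagram with at most $K$ variables, some choice among its selected actions has loss at least $H(BK)^{-\alpha}$ in norm.*

*(b) Every FODD with error at most $\epsilon$ has $\Omega(\epsilon^{-\max(1,1/\alpha)})$ nodes.*

*(c) Every set of rules with error at most $\epsilon$ has $2^{\Omega(\epsilon^{-1/\alpha})}$ rules.*

*(d) If an iterate $y^k$ of the original RMPI, or of value iteration, is represented by any FODD with $K$ variables, then $\|V^*-y^k\|\ge H\gamma K^{-\alpha_0}$.*

*Proof:* (a) By (5) and Lemma 10, $V_K^*(t_L)\le H(1-(BK)^{-\alpha})$. Letting $L\to\infty$ gives $E_K\ge H(BK)^{-\alpha}$, and Lemma 2(c) proves the first claim.

For the second claim, let $s$ be the disjoint union of $t_L$ and $K+1$ copies of each $K$-small substate of $t_L$. Take a maximizing valuation of the policy diagram in $s$. The objects it uses in $t_L$, if any, span a $K$-small substate, and some copy of this substate is untouched by the valuation. Moving these objects to that copy preserves the truth value of every atom. The diagram therefore selects an action $go(o)$ with $o$ in a small copy $u$.

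If $o$ has no token, this action removes all tokens, and only the empty word is rewarded. Otherwise all rewarded words lie in $W(u)$. In both cases Lemma 10 bounds the return, whereas $V^*(s)\ge V^*(t_L)$. Let $L\to\infty$.

(b) Each node mentions at most two variables, so (a) gives the bound $\Omega(\epsilon^{-1/\alpha})$.

Next consider chains $o_0,\dots,o_L$ with a token at $o_0$ and edges $e_j(o_i,o_{i+1})$ for all $j$. By choosing colors we obtain every value $\sum_{i\le L}\gamma^ir_i$ with $r_i\in\{0,1/m,\dots,1\}$. Since $1/m\le\gamma H$, every $v\in[0,H]$ can be written as $r+\gamma v'$ with $r$ in this set and $v'\in[0,H]$. Repeating this shows that the values of chains are dense in $[0,H]$. A diagram with error $\epsilon$ therefore has at least $H/(2\epsilon)$ leaves.

(c) Let $3\epsilon<H$ and choose $L$ with $H\gamma^{L+1}\le\epsilon$. Consider all recolorings of $t_L$ in which each object has exactly one of the colors $c_m$ and $c_{m+1}$. Each has optimal value at least $H-\epsilon$, so it satisfies a rule of value at least $H-2\epsilon$.

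Fix such a rule, and assume without loss of generality that it has a variable. Form a state $u$ whose objects are its variables, identified according to its positive equalities, and whose true atoms are its positive literals. The rule is satisfiable, so it holds in $u$, and hence $V^*(u)\ge H-3\epsilon$. By (5) and Lemma 10,

$$|W(u)|\ge M:=\frac1B\Big(\frac{H}{3\epsilon}\Big)^{1/\alpha}.$$

A valuation satisfying the rule in a recolored tree maps $u$ into that tree and preserves true atoms. It maps tokens to the root, and so it maps the end of a path labeled $w$ from a token to the object $w$. The rule therefore dictates the color of every $w\in W(u)$. It holds in at most a fraction $2^{-M}$ of the recolorings, so at least $2^M$ rules are needed.

(d) Let $t_{L,w}$ be $t_L$ with its token moved to $w$. We claim that $y^k(t_{L,w})=\sum_{i\le k}\gamma^i$ whenever $|w|+k\le L$. This is clear for $k=0$. For $k\ge1$, Lemma 4 gives $y^k(t_{L,w})\ge y^1(t_{L,w})=1+\gamma$. Every action other than $go(w)$ removes the token and has $Q$-value $1$. The maximum in (3) is therefore attained by $go(w)$, and the claim follows by induction.

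In particular $y^k(t_k)=V^*(t_k)$. By (5) and Lemma 4, $y^k$ is strictly smaller on every proper substate of $t_k$. Lemma 2(a) then forces $K$ to be at least the number of objects of $t_k$, so $K\ge B^k$. Evaluating at $t_L$ and letting $L\to\infty$ gives

$$\|V^*-y^k\|\ge H\gamma^{k+1}=H\gamma(B^k)^{-\alpha_0}\ge H\gamma K^{-\alpha_0}.$$ ∎

Parts (a) and (b) match Theorems 1 and 2. Since $\alpha>\alpha_0$ whenever $p$ is not uniform, part (d) shows that no schedule of evaluation steps and no value-preserving reduction gives the original algorithm the optimal rate in that case.

## 8 Discussion and Future Work

We have shown that relational policy iteration keeps its monotone convergence when the number of variables is limited, and when the policy is held fixed during evaluation. On every domain its limit is within a factor of two of the best error possible with that number of variables. For a given discount factor and outcome distribution, the worst-case cost of error $\epsilon$ is $\Theta(\epsilon^{-1/\alpha})$ variables and, up to logarithmic factors, $\epsilon^{-\max(1,1/\alpha)}$ nodes.

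The results have limitations. The lower bounds concern the worst domain with given parameters, and particular domains can be much easier. Theorem 2 builds its diagrams directly, without running Procedure 2, and its time bound treats the domain and $\gamma$ as fixed. It also concerns only the construction of a diagram. Finding a maximizing valuation in a given state is a separate problem, which is NP-hard for general FODDs (Hescott & Khardon, 2015). It would be useful to understand the tradeoff between the size of a diagram and the cost of evaluating it, and to find practical reductions that approach the rates proved here. Finally, our proofs rely on monotonicity under substates, so universally quantified rewards will need a different argument.
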